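\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{open}{Open Question}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dtv}{D_{\mathrm{tv}}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\str}{\mathrm{stretch}}
\newcommand{\ult}{\mathrm{ult}}
\newcommand{\ov}{\mathrm{ov}}
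\newcommand{\mst}{\mathrm{mst}}

\begin{document}

\title{Fairness Without Knowing the Vendor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the framework of Dwork, Hardt, Pitassi, Reingold and Zemel, a trusted data owner computes an individually fair classifier from the loss function of one vendor. We ask what is lost when the data owner must fix a single fair classifier before meeting any vendor, and each vendor then post-processes its output.

For vendors who make yes/no decisions, nothing is lost if and only if the similarity metric is an ultrametric. Our main result covers every metric: the factor by which some vendor's gain must shrink equals, up to an absolute constant, the least distortion of a probabilistic embedding of the metric into ultrametrics. For $n$ individuals the factor is therefore $O(\log n)$, and this is tight already on a line. For vendors with $k\le n^{1-\epsilon}$ outcomes the worst case is $\Theta(k\log n)$.

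These results measure fairness in statistical distance. In the relative $\ell_\infty$ metric of differential privacy the factor is instead within a constant of the number of vertices of the Lipschitz polytope, and so is $2^{\Theta(n)}$, for every metric of diameter at most one.
\end{abstract}

\section{Introduction}

An advertising network sorts its users into market segments, and an advertiser decides from the segment which offer a user sees. Dwork, Hardt, Pitassi, Reingold and Zemel~\cite{DHPRZ} use this example to explain individual fairness. The network, or \emph{data owner}, assigns segments at random, so that the distributions of any two individuals differ by at most their distance in a public similarity metric. This Lipschitz condition survives post-processing, so the advertiser, or \emph{vendor}, need not be trusted. Among the Lipschitz classifiers, the data owner picks one that minimizes the vendor's loss by solving a linear program, the \emph{Fairness LP}.

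A network, however, sells the same segments to many vendors, and most of them arrive after the segments are fixed. Each would have chosen a different objective for the Fairness LP. Post-processing guarantees that all of them act fairly, but it does not guarantee that the segments are of any use to them. This leads to our question.
\begin{quote}
Can one fair classifier give every vendor nearly what that vendor would get from its own Fairness LP?
\end{quote}
The answer depends on the metric. We show that it is determined by a quantity familiar from approximation algorithms: how well the metric can be approximated by a random hierarchical clustering.

\subsection{Key Elements of Our Results}

\paragraph{The price of universality.}
The \emph{gain} of a vendor is the amount by which it improves on the best decision that ignores the individual. We write $\price_k(d)$ for the least factor $C$ such that one fair classifier gives every vendor with $k$ outcomes a $1/C$ fraction of its optimal fair gain. A stronger demand is to reproduce every fair classifier with $k$ outcomes exactly, at the expense of relaxing the Lipschitz condition. We write $\str_k(d)$ for the least relaxation factor that allows this.

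\paragraph{A characterization for every metric.}
Let $\ult(d)$ be the least expected distortion of a random ultrametric that dominates $d$. In Sections~\ref{sec:upper} and~\ref{sec:lower} we prove that
\[
\price_2(d)\;\le\;\str_2(d)\;\le\;\ult(d)\;\le\;91\,\price_2(d)\,.
\]
The last inequality is the main one. It extracts a random hierarchical clustering from \emph{any} classifier that serves all vendors, so such clusterings are necessary as well as sufficient. The price is $1$ exactly for ultrametrics. It is $O(\log n)$ for every metric on $n$ individuals, and $\Omega(\log n)$ even for evenly spaced values of a single score.

\paragraph{A simple classifier.}
The classifier behind the upper bound draws an ultrametric and a uniformly random radius, and reports the ball that contains the individual. The vendor takes the decision that is best for that ball as a whole. Up to a constant factor this is optimal on every metric, and it can be implemented in polynomial time.

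\paragraph{More outcomes.}
With $k$ outcomes the price is at most $(k-1)\,\ult(d)$. In Section~\ref{sec:many} we show that the factor $k-1$ is sharp, and that the two losses can occur together: the worst case is $\Theta(k\log n)$ for $k\le n^{1-\epsilon}$. The dependence on $k$ disappears when the individuals lie on a line, and also when the loss is convex in an ordered outcome such as a credit limit.

\paragraph{The choice of probability metric.}
Dwork et al.\ offer two ways of comparing distributions, the statistical distance $\Dtv$ and the relative $\ell_\infty$ metric $D_\infty$. The results above concern $\Dtv$. In Section~\ref{sec:infty} we determine the price under $D_\infty$, again up to a constant factor, for every metric of diameter at most one. It is always exponential in $n$. The two choices lead to similar linear programs for one vendor, but they differ sharply for a shared classifier.

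\subsection{Discussion: The Benchmark}

We compare gains because a ratio of gains is unchanged when a loss function is rescaled, or shifted by an amount that depends only on the individual. A ratio of losses does not have the second property. The benchmark is demanding, since it protects a vendor with a very narrow audience as much as one with a broad audience, and our lower bounds use such vendors. The stretch involves no loss function at all, and for yes/no decisions it gives the same answer up to a constant.

\subsection{Related Work}

Preparing one fair representation for later users was proposed by Zemel et al.~\cite{ZWSPD}. Lahoti, Gummadi and Weikum~\cite{LGW} and Ruoss et al.~\cite{RBFV} learn individually fair representations, and McNamara, Ong and Williamson~\cite{MOW} give guarantees in terms of reconstruction error. Dwork and Ilvento~\cite{DI} serve several competing tasks by choosing one at random, which gives each of $m$ known vendors a $1/m$ share. To our knowledge, no earlier work compares one $\Dtv$-Lipschitz classifier with the Fairness LP of every vendor.

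The corresponding question in differential privacy begins with the universally optimal mechanism of Ghosh, Roughgarden and Sundararajan~\cite{GRS} and the impossibility results of Brenner and Nissim~\cite{BN}. Fernandes et al.~\cite{FMPD} study universal optimality for general metrics through the extreme points of the privacy constraints; see also~\cite{KOV}. Closest to our formulation is the recent preprint~\cite{Rel}, from which we take the term \emph{price of universality}. It treats local differential privacy, which is $D_\infty$ with the uniform metric, and finds that the price is governed by the number of bipartitions of the states. Section~\ref{sec:infty} uses the extreme-point method of these papers and extends this conclusion, up to constants, to all metrics of diameter at most one.

Probabilistic embeddings into ultrametrics are due to Bartal~\cite{Bar}, and the tight worst-case bound to Fakcharoenphol, Rao and Talwar~\cite{FRT}. Charikar~\cite{Cha} used such embeddings to approximate the Earthmover distance in $\ell_1$, and our upper bound is in that spirit. Its proof iterates along a tree the classical relation between Doeblin's coefficient and erasure channels (see~\cite{MS}). Krauthgamer and Roughgarden~\cite{KR}, at a single scale, and Munagala, Sankar and Taylor~\cite{MST}, at all scales, turn fractional clusterings into random ones by the rounding of Kleinberg and Tardos~\cite{KT}. We end our converse with the same rounding. That method needs a separate fractional clustering for each scale, which a universal classifier does not provide. Producing them with only a constant loss (Lemma~\ref{lem:scales}) is the new step. Maity and Das~\cite{MD} also connect ultrametrics with individual fairness, but there the hierarchy is itself the object required to be fair.

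\section{Formulation of the Problem}
\label{sec:formulation}

Let $V$ be a set of $n\ge2$ individuals and let $d$ be a metric on $V$ with $d\le1$. A \emph{classifier} is a mapping $M\colon V\to\Delta(A)$ into the distributions on a finite set $A$. We write $M_x$ for the distribution assigned to $x$. As in~\cite{DHPRZ}, $M$ is \emph{$(D,d)$-Lipschitz} if $D(M_x,M_y)\le d(x,y)$ for all $x,y\in V$. Until Section~\ref{sec:infty}, \emph{fair} means $(\Dtv,d)$-Lipschitz, where
\[
\Dtv(P,Q)=\sum_{a}\big(P(a)-Q(a)\big)^+,\qquad t^+=\max\{t,0\}\,.
\]
Since $\Dtv\le1$, the assumption $d\le1$ costs no generality. A classifier with outcomes $\{0,1\}$ is fair exactly when its probability of outcome $1$ is a $1$-Lipschitz function on $V$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and vectors are compared coordinatewise.

A \emph{vendor} is a loss function $L\colon V\times A\to\R$. The loss of $M$ is $\sum_{x,a}M_x(a)L(x,a)$; any prior on individuals can be absorbed into $L$. Let $\opt(L)$ be the least loss of a fair classifier, that is, the value of the Fairness LP. Let $\base(L)=\min_a\sum_xL(x,a)$ be the least loss of a constant classifier.

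\subsection{Two Measures of Universality}

The data owner publishes a classifier $R\colon V\to\Delta(Z)$. A classifier $M$ is a \emph{post-processing} of $R$ (a garbling, in the sense of Blackwell~\cite{Bla}) if there are distributions $K_z\in\Delta(A)$ with $M_x=\sum_zR_x(z)K_z$ for all $x$. All post-processings of $R$ are fair if and only if $R$ is fair. The least loss among them is
\begin{equation}\label{eq:optR}
\opt_R(L)=\sum_{z\in Z}\min_{a\in A}\sum_{x\in V}R_x(z)L(x,a)\,.
\end{equation}
We put $\gain(L)=\base(L)-\opt(L)$ and $\gain_R(L)=\base(L)-\opt_R(L)$.

\begin{definition}[Price]
Let $k\ge2$. A classifier $R$ is \emph{$C$-universal for $k$ outcomes} if it is fair and $\gain_R(L)\ge\gain(L)/C$ for every vendor with at most $k$ outcomes. We denote the infimum of such $C>0$ by $\price_k(d)$.
\end{definition}

\begin{definition}[Stretch]
We denote by $\str_k(d)$ the infimum of all $C$ for which some $(\Dtv,Cd)$-Lipschitz classifier has every fair classifier with at most $k$ outcomes as a post-processing.
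\end{definition}

In both definitions necessarily $C\ge1$. In the first, $\gain_R\le\gain$ and some vendor has positive gain. In the second, $R$ must reproduce the functions $d(\cdot,y)$.

\begin{lemma}\label{lem:dilute}
$\price_k(d)\le\str_k(d)$.
\end{lemma}
\begin{proof}
Let $R$ and $C$ be as in the definition of stretch. Let $R'$ run $R$ with probability $1/C$ and otherwise output a blank symbol. Then $R'$ is fair. By~\eqref{eq:optR}, $\gain_{R'}(L)=\gain_R(L)/C$. For a vendor with at most $k$ outcomes this is at least $\gain(L)/C$, since its optimal fair classifier is a post-processing of $R$.
\end{proof}

An \emph{ultrametric} is a metric $u$ with $u(x,y)\le\max\{u(x,x'),u(x',y)\}$ for all $x,x',y$.

\begin{definition}[Ultrametric distortion]
A random ultrametric $u$ on $V$, taking finitely many values, is an \emph{embedding of distortion $C$} if $u\ge d$ always and $\E u(x,y)\le C\,d(x,y)$ for all $x,y$. We denote the infimum of such $C$ by $\ult(d)$.
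\end{definition}

\begin{fact}[\cite{FRT,MST}]\label{fac:frt}
Every $n$-point metric has $\ult(d)=O(\log n)$. An embedding of distortion $C=O(\ult(d))$ can be sampled in polynomial time by rounding a linear program, whose value supplies the bound $C$.
\end{fact}

\subsection{Connection to the Earthmover Distance}
\label{sec:em}

For a distribution $S$ on $V$ put $R_S=\E_{x\sim S}R_x$. A vendor who wants to tell $S$ from $T$ has $L(x,0)=0$ and $L(x,1)=T(x)-S(x)$. Its gain from $R$ is $\Dtv(R_S,R_T)$. By~\cite[Theorem~3.3]{DHPRZ}, its optimal fair gain is the Earthmover distance $d_\EM(S,T)$. A $C$-universal classifier therefore satisfies
\[
d_\EM(S,T)/C\;\le\;\Dtv(R_S,R_T)\;\le\;d_\EM(S,T)\qquad\text{for all }S,T\,.
\]
One might guess that universality asks for nothing more, but this is false. Let $V=\{1,\dots,n\}$ and $d(x,y)=|x-y|/n$. The classifier that draws $t\in V$ uniformly and outputs $(t,\one[x\le t])$ has $\Dtv(R_S,R_T)=d_\EM(S,T)$ for all $S,T$. Yet we will see in Proposition~\ref{pro:line} that every classifier on this space pays $\Omega(\log n)$.

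\section{Universal classifiers from ultrametrics}
\label{sec:upper}

Let $u\le1$ be an ultrametric. Its closed balls, ordered by inclusion, form a tree with root $V$ whose leaves are the singletons. For a ball $B$ let $h(B)$ be its $u$-diameter, and let $h^{\uparrow}(B)$ be the $u$-diameter of its parent, with $h^{\uparrow}(V)=1$. Put $w_u(B)=h^{\uparrow}(B)-h(B)$ for balls, and $w_u(B)=0$ for other sets.

\begin{definition}[Ball classifier]
On input $x$, the classifier $R^u$ draws $t\in[0,1]$ uniformly and outputs the set $\{y: u(x,y)\le t\}$. Equivalently, $R^u_x(B)=w_u(B)\one[x\in B]$.
\end{definition}

The output on $x$ omits $y$ exactly when $t<u(x,y)$, so
\begin{equation}\label{eq:ball}
\sum_{B\ni x,\ B\not\ni y}w_u(B)=u(x,y)\,.
\end{equation}
To describe what $R^u$ can reproduce, define the \emph{overlap} (or Doeblin coefficient) of a classifier $M$ on a set $B$ as $\ov_M(B)=\sum_a\min_{x\in B}M_x(a)$.

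\begin{lemma}\label{lem:simulate}
If $\ov_M(B)\ge1-h(B)$ for every ball $B$ of $u$, then $M$ is a post-processing of $R^u$.
\end{lemma}
\begin{proof}
Let $m_B\in\R^A$ be the coordinatewise minimum of the vectors $M_x$, $x\in B$. Going down from the root, we choose vectors $q_B$ with
\[
q^{\uparrow}_B\le q_B\le m_B\qquad\text{and}\qquad\|q_B\|=1-h(B)\,,
\]
where $q^{\uparrow}_B$ is the vector chosen for the parent of $B$, and $q^{\uparrow}_V=0$. Passing to a subset can only increase the minimum, so $q^{\uparrow}_B\le m_B$. Moreover $\|q^{\uparrow}_B\|=1-h^{\uparrow}(B)\le1-h(B)\le\|m_B\|$. Hence some point of the segment from $q^{\uparrow}_B$ to $m_B$ can serve as $q_B$.

The difference $q_B-q^{\uparrow}_B$ is nonnegative and has mass $w_u(B)$, so it equals $w_u(B)K_B$ for some distribution $K_B$. At a leaf, $q_{\{x\}}\le M_x$ and both vectors have mass $1$, so they are equal. Summing along the path from the root to $\{x\}$ gives $M_x=\sum_{B\ni x}w_u(B)K_B$.
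\end{proof}

The Lipschitz condition bounds the overlap on pairs. We pass to larger sets by a spanning tree. Let $\mst(F)$ be the weight of a minimum spanning tree of $F\subseteq V$, and put
\[
\theta_k(d)=\max_{2\le|F|\le k}\frac{\mst(F)}{\diam F}\,.
\]
Here and below, $\mst$ and $\diam$ refer to $d$. Clearly $1\le\theta_k(d)\le k-1$, and $\theta_k(d)=1$ for subsets of the line.

\begin{lemma}\label{lem:overlap}
If $M$ is fair and has at most $k$ outcomes, then $1-\ov_M(B)\le\theta_k(d)\diam B$ for every nonempty $B\subseteq V$.
\end{lemma}
\begin{proof}
For each outcome $a$ choose $x_a\in B$ minimizing $M_x(a)$, and let $F$ be the set of chosen points. Direct a minimum spanning tree $\mathcal T$ of $F$ away from a root $x\in F$. Following the path from $x$ to $x_a$ gives
\[
M_x(a)-M_{x_a}(a)\le\sum_{(y,y')\in\mathcal T}\big(M_y(a)-M_{y'}(a)\big)^+.
\]
Summing over $a$, we get $1-\ov_M(B)\le\sum_{(y,y')\in\mathcal T}\Dtv(M_y,M_{y'})\le\mst(F)\le\theta_k(d)\diam B$.
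\end{proof}

\begin{theorem}\label{thm:upper}
For every metric $d$ and every $k\ge2$,
\[
\price_k(d)\le\str_k(d)\le\theta_k(d)\,\ult(d)\le(k-1)\,\ult(d)\,.
\]
\end{theorem}
\begin{proof}
Only the middle inequality remains to be shown. Let $u_0$ be an embedding of distortion $C$, and put $u=\min\{1,\theta_k(d)u_0\}$, which is again a random ultrametric. Let $R$ draw $u$ and run $R^u$, so that $R_x(B)=\E[w_u(B)]\,\one[x\in B]$. By~\eqref{eq:ball},
\[
\Dtv(R_x,R_y)=\E u(x,y)\le\theta_k(d)\,C\,d(x,y)\,.
\]
Now let $M$ be fair with at most $k$ outcomes. By Lemma~\ref{lem:overlap}, every ball $B$ of $u$ has $1-\ov_M(B)\le\min\{1,\theta_k(d)\diam B\}\le h(B)$. Lemma~\ref{lem:simulate} then gives, for each $u$, distributions $K^u_B$ with $M_x=\sum_{B\ni x}w_u(B)K^u_B$. Taking expectations shows that $M$ is a post-processing of $R$, with $K_B=\E[w_u(B)K^u_B]/\E[w_u(B)]$ for each set $B$ that $R$ can output.
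\end{proof}

\begin{remark}
By~\eqref{eq:optR}, a vendor who is shown the set $B$ does best by choosing the outcome that minimizes $\sum_{x\in B}L(x,a)$. It needs to know neither the metric nor the embedding. If all vendors are shown the same draw, then their decisions taken together are one post-processing of it. Those decisions therefore satisfy the same Lipschitz bound jointly, however many vendors there are.
\end{remark}

\section{Relationship between universality and ultrametric distortion}
\label{sec:lower}

In this section we show that for two outcomes no classifier beats the construction above by more than a constant factor. We first replace an arbitrary classifier by a measure on subsets of $V$, and show that universality forces this measure to put weight on small sets. We then divide the measure among the distance scales, and finally round it to an ultrametric.

\subsection{What do simple vendors force?}

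\begin{definition}[Level-set measure]
For a classifier $R\colon V\to\Delta(Z)$ and a nonempty set $B\subseteq V$, let
\[
\lambda(B)=\sum_{z\in Z}\int_0^1\one\big[\{x:R_x(z)\ge t\}=B\big]\,\mathrm{d}t\,.
\]
The measure of a family of sets is the sum of $\lambda(B)$ over the family.
\end{definition}

The level set at $(z,t)$ contains $x$ when $t\le R_x(z)$, and omits $y$ when $t>R_y(z)$. Hence
\begin{equation}\label{eq:lambda}
\lambda\{B:x\in B\}=1\,,\qquad\lambda\{B:x\in B,\ y\notin B\}=\Dtv(R_x,R_y)\,.
\end{equation}
In particular, if $R$ is fair, the sets that contain exactly one of $x$ and $y$ have measure at most $2d(x,y)$.

\begin{definition}[Targeting vendor]
Let $x\in V$, and let $F_1,\dots,F_m$ be nonempty subsets of $V\setminus\{x\}$. The \emph{targeting vendor} $(x;F_1,\dots,F_m)$ has outcomes $0,\dots,m$ and losses $L(y,0)=0$ and $L(y,a)=\one[y\in F_a]-\one[y=x]$ for $a\ge1$.
\end{definition}

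This vendor has $m$ offers. It earns one unit by making any of them to $x$, and pays one unit for making offer $a$ to a member of $F_a$. Since $|F_a|\ge1$, it has $\base(L)=0$.

\begin{lemma}\label{lem:target}
For every classifier $R$, the targeting vendor $(x;F_1,\dots,F_m)$ has
\[
\gain_R(L)\le\lambda\{B:x\in B,\text{ and }B\cap F_a=\emptyset\text{ for some }a\}\,.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:optR},
\[
\gain_R(L)=\sum_z\Big(R_x(z)-\min_{a\ge1}\sum_{y\in F_a}R_y(z)\Big)^+\le\sum_z\Big(R_x(z)-\min_{a\ge1}\max_{y\in F_a}R_y(z)\Big)^+.
\]
The last summand is the length of the set of $t$ for which the level set at $(z,t)$ contains $x$ and misses some $F_a$.
\end{proof}

Write $U(x,r)=\{y:d(x,y)<r\}$ for the open ball in the metric $d$.

\begin{lemma}\label{lem:small}
If $R$ is $C$-universal for two outcomes, then for all $x\in V$ and $r\in(0,1]$,
\[
\lambda\{B:x\in B\subseteq U(x,r)\}\ge r/C\,.
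\]
\end{lemma}
\begin{proof}
Let $F=V\setminus U(x,r)$. If $F$ is empty, the left side is $1$. Otherwise consider the targeting vendor $(x;F)$. Making the offer to $y$ with probability $(r-d(x,y))^+$ is fair and has loss $-r$. Thus $\gain(L)\ge r$ and $\gain_R(L)\ge r/C$. Now apply Lemma~\ref{lem:target}.
\end{proof}

This already tells us when one classifier is optimal for all yes/no vendors, and what happens on a line.

\begin{proposition}\label{pro:exact}
$\price_2(d)=1$ if and only if $d$ is an ultrametric. In that case $R^d$ is optimal for every vendor with two outcomes.
\end{proposition}
\begin{proof}
If $d$ is an ultrametric, take $u_0=d$ in the proof of Theorem~\ref{thm:upper}. Otherwise there are $x_1,x_2,x_3$ whose distances $d_{ij}=d(x_i,x_j)$ satisfy $0<d_{12}\le d_{23}<d_{13}$. Let $R$ be $C$-universal. By Lemma~\ref{lem:small}, the sets that contain $x_1$ but not $x_3$ have measure at least $d_{13}/C$, and the sets that contain $x_2$ but neither $x_1$ nor $x_3$ have measure at least $d_{12}/C$. These two families are disjoint. Each of their members contains $x_1$ but not $x_2$, or contains $x_2$ but not $x_3$. By~\eqref{eq:lambda}, their total measure is at most $d_{12}+d_{23}$. Hence $\price_2(d)\ge(d_{12}+d_{13})/(d_{12}+d_{23})>1$.
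\end{proof}

\begin{proposition}\label{pro:line}
Let $V=\{1,\dots,n\}$ and $d(x,y)=|x-y|/n$. Then $\frac14\ln n\le\price_k(d)\le O(\log n)$ for all $k\ge2$.
\end{proposition}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and Fact~\ref{fac:frt}, as $\theta_k(d)=1$. For the lower bound let $R$ be $C$-universal, put $I=\lfloor n/2\rfloor$, and let $\Lambda=\lambda\{B:|B|\le2I-1\}$. Every set counted in $\Lambda$ separates one of the $n-1$ consecutive pairs, so $\Lambda\le2$.

Put $G_i(x)=\lambda\{B:x\in B,\ |B|\le2i-1\}$. Lemma~\ref{lem:small} gives $G_i(x)\ge i/(Cn)$ for $1\le i\le I$. Sharing the weight of each set equally among its members, we obtain
\[
\Lambda\ge\sum_{x\in V}\sum_{i=1}^I\frac{G_i(x)-G_{i-1}(x)}{2i-1}\ge\frac1C\sum_{i=1}^I\frac1{2i-1}\ge\frac{\ln n}{2C}\,.
\]
The middle step holds because $G_0(x)=0$ and each other $G_i(x)$ has a positive total coefficient.
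\end{proof}

\subsection{Separating the scales}

By Lemma~\ref{lem:small}, the sets of diameter less than $2r$ cover each individual with weight at least $r/C$. They thus form a fractional clustering at scale $r$. If we round these clusterings directly, a small set is charged again at every larger scale, and we lose a factor equal to the number of scales. We cannot restrict each scale to the sets of about its own diameter, since there may be none. Nor can we discount small sets at a fixed rate, since the sets of one scale may have to provide the weight for many later scales.

We therefore discount at a rate that depends on how much weight is available. At scale $r$, an individual who holds weight $p$ discards $\frac12\sqrt{rp}$ of it. This is little enough that the weight never runs out. It also grows with $p$, which makes the differences between individuals decay at a rate that pays for the rounding.

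\begin{lemma}\label{lem:scales}
Let $r_j=4^jr_0$ with $r_0>0$. Suppose each $x\in V$ has nonnegative vectors $\phi_0(x),\dots,\phi_J(x)$, all of the same finite dimension, with $\sum_{i\le j}\|\phi_i(x)\|\ge r_j$ for $0\le j\le J$. Then there are nonzero vectors $v_j(x)$ with $0\le v_j(x)\le\sum_{i\le j}\phi_i(x)$ such that, for all $x,y\in V$,
\[
\sum_{j=0}^Jr_j\,\frac{\|v_j(x)-v_j(y)\|}{\max\{\|v_j(x)\|,\|v_j(y)\|\}}\;\le\;4\sqrt2\,\sum_{j=0}^J\|\phi_j(x)-\phi_j(y)\|\,.
\]
\end{lemma}
\begin{proof}
For a vector $v\ge0$ with $\|v\|\ge r/2$, define
\[
\Psi_r(v)=\Big(1-\tfrac12\sqrt{r/\|v\|}\Big)\,v\,.
\]
The scalar lies in $(0,1)$, and $\|\Psi_r(v)\|=\|v\|-\frac12\sqrt{r\|v\|}$. For each individual, whom we omit from the notation for now, put
\[
v_0=\phi_0\,,\qquad v_{j+1}=\Psi_{r_j}(v_j)+\phi_{j+1}\,.
\]

We first check by induction that $\|v_j\|\ge r_j/2$, so that the recursion is well defined. Suppose this holds for all indices below $j$. Then $0\le v_i\le\phi_0+\dots+\phi_i$ for all $i\le j$. Let $\Phi=\sum_{i\le j}\|\phi_i\|$, so that $\Phi\ge r_j$ and $\|v_i\|\le\Phi$. Since $\sum_{i<j}\sqrt{r_i}\le\sqrt{r_j}$,
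\[
\|v_j\|=\Phi-\tfrac12\sum_{i<j}\sqrt{r_i\|v_i\|}\;\ge\;\Phi-\tfrac12\sqrt{r_j\Phi}\;\ge\;\Phi/2\;\ge\;r_j/2\,.
\]

Next we show that $\Psi_r$ is a contraction. Let $v,v'\ge0$ have norms $p\ge p'\ge r/2$, and write $\Psi_r(v)=\alpha v$ and $\Psi_r(v')=\alpha'v'$. Then $\alpha\ge\alpha'$ and
\[
(\alpha-\alpha')p'=\tfrac12\sqrt{r/p}\,\sqrt{p'}\big(\sqrt p-\sqrt{p'}\big)\le\tfrac14\sqrt{r/p}\,(p-p')\le\tfrac14\sqrt{r/p}\,\|v-v'\|\,.
\]
As $\alpha v-\alpha'v'=\alpha(v-v')+(\alpha-\alpha')v'$ and $\alpha=1-\frac12\sqrt{r/p}$, it follows that
\begin{equation}\label{eq:contract}
\|\Psi_r(v)-\Psi_r(v')\|\le\Big(1-\tfrac14\sqrt{r/p}\Big)\|v-v'\|\,.
\end{equation}

Finally fix $x$ and $y$. Let $p_j=\max\{\|v_j(x)\|,\|v_j(y)\|\}$, and put
\[
\delta_j=\|v_j(x)-v_j(y)\|\,,\qquad\delta'_j=\|\Psi_{r_j}(v_j(x))-\Psi_{r_j}(v_j(y))\|\,,\qquad\delta'_{-1}=0\,.
\]
By~\eqref{eq:contract} and the recursion,
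\[
\tfrac14\sqrt{r_j/p_j}\;\delta_j\;\le\;\delta_j-\delta'_j\;\le\;\|\phi_j(x)-\phi_j(y)\|+\delta'_{j-1}-\delta'_j\,.
\]
The right side telescopes, so $\sum_j\sqrt{r_j/p_j}\,\delta_j\le4\sum_j\|\phi_j(x)-\phi_j(y)\|$. Since $r_j/p_j\le2$, we have $r_j/p_j\le\sqrt2\sqrt{r_j/p_j}$, and the lemma follows.
\end{proof}

\subsection{From a universal classifier to a random ultrametric}

We use the following standard form of correlated rounding.

\begin{lemma}[cf.~\cite{KT}]\label{lem:round}
Given nonzero vectors $v(x)\ge0$ for $x\in V$, there are jointly distributed coordinates $\ell(x)$, with $\ell(x)$ in the support of $v(x)$, such that for all $x,y$,
\[
\Pr\{\ell(x)\ne\ell(y)\}\le\frac{\|v(x)-v(y)\|}{\max\{\|v(x)\|,\|v(y)\|\}}\,.
\]
\end{lemma}
\begin{proof}
Let $H$ bound all entries. Draw a sequence of independent pairs $(i,t)$, with $i$ a uniform coordinate and $t$ uniform in $(0,H]$. Say that $x$ accepts $(i,t)$ if $t\le v(x)_i$, and let $\ell(x)$ be the coordinate of the first pair that $x$ accepts. The labels of $x$ and $y$ agree unless the first pair accepted by either of them is accepted by only one. That has probability $\|v(x)-v(y)\|/\sum_i\max\{v(x)_i,v(y)_i\}$.
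\end{proof}

\begin{theorem}\label{thm:main}
For every metric $d$,
\[
\price_2(d)\le\str_2(d)\le\ult(d)\le64\sqrt2\;\price_2(d)\,.
\]
\end{theorem}
\begin{proof}
The first two inequalities are Theorem~\ref{thm:upper}. For the third, let $R$ be $C$-universal for two outcomes, with level-set measure $\lambda$. Choose $J\ge0$ such that $4^{-J}$ is at most the smallest positive distance. Put $s_j=4^{j-J}$ and $r_j=s_j/2$. The \emph{class} of a nonempty set $B$ with $\diam B<1$ is the least $j\in\{0,\dots,J\}$ with $\diam B<s_j$. Define vectors, indexed by the nonempty subsets of $V$, by
\[
\phi_j(x)_B=C\lambda(B)\,\one[x\in B\text{ and }B\text{ has class }j]\,.
\]
A subset of $U(x,r_j)$ has class at most $j$. Lemma~\ref{lem:small} therefore gives $\sum_{i\le j}\|\phi_i(x)\|\ge r_j$ for $0\le j\le J$. Each set has at most one class, so by~\eqref{eq:lambda},
\[
\sum_{j=0}^J\|\phi_j(x)-\phi_j(y)\|\le2C\,d(x,y)\,.
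\]

Take the vectors $v_j(x)$ from Lemma~\ref{lem:scales}, and apply Lemma~\ref{lem:round} for each $j$. The resulting label $\ell_j(x)$ is a set of diameter less than $s_j$ that contains $x$. Define
\[
u(x,y)=\max_{0\le j\le J}\ s_{j+1}\,\one[\ell_j(x)\ne\ell_j(y)]\,.
\]
Each term satisfies the ultrametric inequality, and hence so does the maximum. For $x\ne y$, there is a $j\in\{0,\dots,J\}$ with $s_j\le d(x,y)<s_{j+1}$. No set of diameter less than $s_j$ contains both points, so $\ell_j(x)\ne\ell_j(y)$ and $u(x,y)\ge s_{j+1}>d(x,y)$. Thus $u$ is an ultrametric and $u\ge d$. Since $s_{j+1}=8r_j$,
\[
\E u(x,y)\le8\sum_{j=0}^Jr_j\Pr\{\ell_j(x)\ne\ell_j(y)\}\le8\cdot4\sqrt2\cdot2C\,d(x,y)\,.\qedhere
\]
\end{proof}

\begin{corollary}
For every metric, a classifier that is $O(\price_2(d))$-universal for two outcomes can be sampled in polynomial time.
\end{corollary}
\begin{proof}
Use the embedding of Fact~\ref{fac:frt} in the constructions of Theorem~\ref{thm:upper} and Lemma~\ref{lem:dilute}, and apply Theorem~\ref{thm:main}.
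\end{proof}

\begin{remark}
The proof used universality only for the fewer than $n^2$ targeting vendors $(x;V\setminus U(x,r))$. Serving these vendors is thus as hard, up to a constant, as reproducing every fair yes/no classifier exactly.
\end{remark}

\begin{remark}\label{rem:cycle}
The constant in Theorem~\ref{thm:main} cannot be $1$. Take a $5$-cycle in which neighbors are at distance $1/2$ and other pairs at distance $1$. In any ultrametric $u\ge d$, the edges with $u<1$ form a matching, so there are at most two of them. Averaging over the edges gives $\ult(d)\ge8/5$.

Now let $R$ output $\{x\}$ with probability $1/2$, and each edge at $x$ with probability $1/4$. It is $(\Dtv,\frac32d)$-Lipschitz. Given a $1$-Lipschitz $f\colon V\to[0,1]$, say yes on an edge $e$ with probability $g(e)=\min\{1,2\min_ef\}$. This lies in $[2f(x)-1,2f(x)]$ for both ends $x$ of $e$. On $\{x\}$, say yes with probability $2f(x)-\frac12\sum_{e\ni x}g(e)\in[0,1]$. This reproduces $f$, so $\str_2(d)\le3/2$.
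\end{remark}

\section{Vendors with many outcomes}
\label{sec:many}

We now ask whether the factor $k-1$ in Theorem~\ref{thm:upper} is needed. For an important class of vendors it is not.

\begin{proposition}\label{pro:convex}
Let $R$ be $C$-universal for two outcomes. Let $L$ be a vendor with outcomes $0,\dots,m$ such that $L(x,\cdot)$ is convex for every $x$. Then $\gain_R(L)\ge\gain(L)/C$.
\end{proposition}
\begin{proof}
Subtracting $L(x,0)$ from $L(x,\cdot)$ changes no gain, so assume $L(x,0)=0$. For $1\le i\le m$ define a yes/no vendor by $L_i(x,0)=0$ and $L_i(x,1)=L(x,i)-L(x,i-1)$. For any weights $p\ge0$ on $V$, the function $a\mapsto\sum_xp(x)L(x,a)$ is convex and vanishes at $0$, so its minimum is the sum of its negative increments. Hence $\base(L)=\sum_i\base(L_i)$ and, by~\eqref{eq:optR}, $\opt_R(L)=\sum_i\opt_R(L_i)$.

We also have $L(x,a)=\sum_iL_i(x,\one[a\ge i])$, and thresholding a fair classifier gives a fair classifier. Thus $\opt(L)\ge\sum_i\opt(L_i)$. It follows that
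\[
\gain(L)\le\sum_i\gain(L_i)\le C\sum_i\gain_R(L_i)=C\,\gain_R(L)\,.\qedhere
\]
\end{proof}

For general vendors the factor is needed, and it multiplies the logarithm. The reason is that a targeting vendor with $m$ offers can collect a small fair gain from each of them. To obtain those gains from a shared classifier it must be shown a set that misses some $F_a$, and when the $F_a$ are random only a small set is likely to do so.

\begin{lemma}\label{lem:random}
Let $R$ be $C$-universal for $m+1$ outcomes, and fix $x\in V$. Suppose $(x;F_1,\dots,F_m)$ is a random targeting vendor that always has $\gain(L)\ge1$. Suppose also that each fixed set of size greater than $\beta n$ misses some $F_a$ with probability at most $\eta$. Then
\[
\lambda\{B:x\in B,\ |B|\le\beta n\}\ge1/C-\eta\,.
\]
\end{lemma}
\begin{proof}
Take expectations in Lemma~\ref{lem:target}. The left side is at least $1/C$. The sets containing $x$ have total measure $1$, so those of size greater than $\beta n$ contribute at most $\eta$ to the right side.
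\end{proof}

\begin{theorem}\label{thm:many}
\mbox{}
\begin{enumerate}
\item Fix $k\ge2$, and let $d_n$ be the ultrametric on $n$ points in which all distances are $1/(k-1)$. Then $\price_k(d_n)\to k-1$ as $n\to\infty$.
\item There is an absolute constant $c>0$ such that for every $\epsilon\in(0,1)$, every $n\ge n_0(\epsilon)$ and every $2\le k\le n^{1-\epsilon}$, some $n$-point metric has $\price_k(d)\ge c\,\epsilon\,k\ln n$.
\end{enumerate}
In particular, for fixed $\epsilon$ and $k\le n^{1-\epsilon}$, the largest values of $\price_k$ and $\str_k$ over $n$-point metrics are both $\Theta(k\log n)$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Fact~\ref{fac:frt}. For the lower bounds put $m=k-1$, and let $R$ be $C$-universal for $k$ outcomes in the metric under consideration.

For the first part, fix $x$ and $\beta\in(0,1)$. Let $F_1,\dots,F_m$ be a uniformly random partition of $V\setminus\{x\}$ into parts whose sizes are as equal as possible. Put $M_y(a)=\one[y\notin F_a]/m$ for $a\ge1$, with the remaining probability on outcome $0$. This classifier is fair and has loss $-1$. A set of size greater than $\beta n$ misses some part with probability at most $\eta_n=m(1-\beta+1/n)^{\lfloor(n-1)/m\rfloor}$, which tends to $0$. By~\eqref{eq:lambda} and Lemma~\ref{lem:random},
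\[
\frac1m\ge\frac1n\sum_y\Dtv(R_x,R_y)=\sum_{B\ni x}\lambda(B)\Big(1-\frac{|B|}n\Big)\ge(1-\beta)\Big(\frac1C-\eta_n\Big)\,.
\]
Now let $n\to\infty$ and then $\beta\to0$.

For the second part we use an expander. There is a constant $\kappa>0$ such that, for all large $n$, some $4$-regular graph on $n$ vertices has at least $\kappa|B|$ edges leaving every set $B$ with $|B|\le n/2$~\cite{Bol}. Let $\rho$ be its shortest-path metric, and put
\[
s=\big\lfloor\tfrac\epsilon4\log_3n\big\rfloor\,,\qquad b=\lceil12\ln n\rceil\,,\qquad d=\min\Big\{1,\frac{\rho}{ms}\Big\}\,.
\]
A $\rho$-ball of radius $2s$ has at most $2\cdot9^s\le2n^{\epsilon/2}$ vertices.

Fix $x$ and put $y_0=x$. Choose $y_1,\dots,y_{mb}$ in turn, each uniformly among the vertices at $\rho$-distance greater than $2s$ from all earlier ones. For large $n$, at most $2mb\,n^{\epsilon/2}\le n/4$ vertices are excluded at any step. Split $y_1,\dots,y_{mb}$ into consecutive blocks $F_1,\dots,F_m$ of size $b$. If $|B|>n/2$, then each choice lands in $B$ with conditional probability at least $1/4$. So $B$ misses some block with probability at most $m(3/4)^b\le n^{-2}$.

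Define $M_y(a)=\min\{s,\rho(y,F_a)\}/(ms)$ for $a\ge1$, with the remaining probability on outcome $0$. This classifier has loss $-1$. If $M_y(a)\ne M_{y'}(a)$ for an edge $yy'$ and some $a\ge1$, then $\rho(y,F_a)\le s$. The blocks are more than $2s$ apart, so this happens for at most one $a$. Thus $\Dtv(M_y,M_{y'})\le1/(ms)$ on every edge, and $M$ is fair.

Lemma~\ref{lem:random} now applies at every $x$, with $\beta=1/2$ and $\eta=n^{-2}$. The graph has $2n$ edges, and each is cut by sets of total measure at most $2/(ms)$. By expansion,
\[
\frac{4n}{ms}\;\ge\;\kappa\sum_{|B|\le n/2}\lambda(B)\,|B|\;\ge\;\kappa n\Big(\frac1C-\frac1{n^2}\Big)\,.
\]
Since $ms\le n^2$, we conclude that $C\ge ms/(1+4/\kappa)=\Omega(\epsilon k\ln n)$.
\end{proof}

\begin{open}
Is there a geometric quantity that determines $\price_k(d)$, for every metric, up to a constant independent of $k$?
\end{open}

\section{Exponential price in the relative $\ell_\infty$ metric}
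\label{sec:infty}

The second probability metric of~\cite{DHPRZ} is $D_\infty(P,Q)=\max_a|\ln(P(a)/Q(a))|$, where outcomes with $P(a)=Q(a)=0$ are ignored. In this section \emph{fair} means $(D_\infty,d)$-Lipschitz, both for the published classifier and in the definition of $\opt(L)$. We write $\price^\infty_k(d)$ for the resulting price. We keep the assumption $d\le1$, which is now a real restriction.

\begin{definition}[Lipschitz polytope]
Fix $x_0\in V$. The \emph{Lipschitz polytope} of $d$ is the set of $1$-Lipschitz functions $f\colon V\to\R$ with $f(x_0)=0$. We denote its number of vertices by $N(d)$.
\end{definition}

\begin{fact}[\cite{KMO,GP}]\label{fac:N}
Every $n$-point metric has $2^{\lfloor n/2\rfloor}\le N(d)\le\binom{2n-2}{n-1}$.
\end{fact}

Indeed, Khan, Mim and Ostrovskii~\cite[Theorem~1.5 and Remark~1.6]{KMO} show that the Earthmover norm, which is dual to the Lipschitz norm, has a subspace isometric to $\ell_1^{\lfloor n/2\rfloor}$. The Lipschitz polytope therefore maps linearly onto a cube of that dimension. Gordon and Petrov~\cite[Corollary~2]{GP} show that the upper bound is an equality for generic metrics. These are dense, and the number of vertices cannot increase in a limit.

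\begin{theorem}\label{thm:infty}
For every metric $d\le1$ and every $k\ge2$,
\[
\frac{N(d)}{2e}\le\price^\infty_k(d)\le2e\,N(d)\,.
\]
In particular, $\price^\infty_k(d)=2^{\Theta(n)}$ as $n\to\infty$, uniformly in $d$ and $k$.
\end{theorem}
\begin{proof}
Write $N=N(d)$. A classifier $R$ is fair exactly when each of its columns $R(z)=(R_x(z))_{x\in V}$ lies in the cone
\[
\{g\ge0: g(x)\le e^{d(x,y)}g(y)\text{ for all }x,y\}\,.
\]
Let $Q$ be the polytope of functions in this cone with mean value $1$. Normalizing $e^f$ gives a bijection from the Lipschitz polytope to $Q$. In both polytopes, a point is a vertex exactly when the pairs with $|f(x)-f(y)|=d(x,y)$ form a connected graph on $V$. For if the graph is connected, the tight constraints determine the point. If it is not, one component can be slightly shifted, respectively rescaled, in both directions. So $Q$ has $N$ vertices $g_1,\dots,g_N$, and the constant function $\one\in Q$ is not among them.

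Since $d\le1$, we have $0<g_i\le e$. Let $M^i$ be the yes/no classifier that says yes with probability $g_i/(2e)$. It is fair, because $1\le(1-p)/(1-p')\le p'/p$ whenever $0<p\le p'\le1/2$.

For a vendor $L$, let $a_0$ attain $\base(L)$, and put
\[
\gamma(g)=\max_a\sum_xg(x)\big(L(x,a_0)-L(x,a)\big)\,.
\]
This function is nonnegative and sublinear, and $\gain_R(L)=\sum_z\gamma(R(z))$. If $R$ is fair, write each column as a nonnegative combination of the $g_i$, and let $\alpha_i$ be the total coefficient of $g_i$. The columns sum to $\one$, so taking means gives $\sum_i\alpha_i=1$. The $\alpha_i$ do not depend on $L$, and
\begin{equation}\label{eq:alpha}
\gain_R(L)\le\sum_i\alpha_i\,\gamma(g_i)\,.
\end{equation}

For the upper bound, apply~\eqref{eq:alpha} to the vendor's own optimal fair classifier. This gives $\gain(L)\le\max_i\gamma(g_i)$. The classifier that picks $i$ uniformly and outputs $i$ together with the answer of $M^i$ is fair, and its gain is at least $\sum_i\gamma(g_i)/(2eN)$.

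For the lower bound, let $R$ be fair and choose $i$ with $\alpha_i\le1/N$. As $g_i$ is a vertex of $Q$, an affine function strictly separates it from $\one$ and the other vertices. On the hyperplane of functions with mean $1$, every affine function agrees with a linear one. So there is a vector $\xi\in\R^V$ with $\langle\xi,g_i\rangle>0$, $\langle\xi,\one\rangle\le0$, and $\langle\xi,g_j\rangle\le0$ for $j\ne i$. Take $L(x,0)=0$ and $L(x,1)=-\xi(x)$. Then we may take $a_0=0$, and $\gamma(g)=\langle\xi,g\rangle^+$. By~\eqref{eq:alpha}, $\gain_R(L)\le\langle\xi,g_i\rangle/N$, whereas $M^i$ shows that $\gain(L)\ge\langle\xi,g_i\rangle/(2e)$.
\end{proof}

\section{Discussion and Future Directions}

We have measured what it costs to fix a fair classifier before the vendor is known. In statistical distance, and for yes/no decisions, the cost is the ultrametric distortion of the similarity metric up to a constant, and reporting a random cluster is essentially the best a data owner can do. We close with two directions.

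\subsection{On Choosing the Metric}

Dwork et al.\ expect the metric to be set by an outside body and refined over time. Our results give such a body a quantitative reason to prefer a taxonomy, in which distance is determined by the first level at which two individuals part. Such metrics, and no others, let one classifier serve all yes/no vendors at no cost. For other metrics it would be useful to know the cost more exactly. By Theorem~\ref{thm:main} and Remark~\ref{rem:cycle}, the supremum of $\ult(d)/\price_2(d)$ lies between $16/15$ and $64\sqrt2$. We have not tried to optimize either bound.

\subsection{Can Affirmative Action Be Universal?}

Section~\ref{sec:em} shows that a $C$-universal classifier has bias at least $d_\EM(S,T)/C$ between any two groups $S$ and $T$. If statistical parity between two given groups is required, the benchmark must therefore change, and each vendor should be compared with its best classifier that is Lipschitz and also satisfies parity. Parity survives post-processing, so the question of this paper makes sense for that benchmark too. We do not know which property of the metric and the groups determines its answer.

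\end{document}
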